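# Marginal Regression for Multitask Learning With an Unknown Score

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multitask problem, marginal regression condenses the $T$ marginal coefficients of each of $p$ variables into one score. Kolar and Liu (2012) proved exact recovery for the $\ell_1$, $\ell_2$ and $\ell_\infty$ scores, each under its own faithfulness condition. We ask only that some symmetric score, which need not be known, separates the relevant variables. We obtain: i) a polynomial-time ranking that, on any design, recovers the support up to twice the number of irrelevant variables whose marginal effects are very large or rare, ii) for each symmetric norm, one score that attains every union-bound guarantee based on faithfulness in that norm, with $1+o(1)$ times the sample size, when irrelevant marginal effects are moderately bounded, iii) a lower bound for all procedures, which identifies when a model of nearly oracle size can be found. In i) and ii), $T$ may be any power of $p$.

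## 1 Introduction

Studies in genetics and imaging often measure many responses on the same subjects and look for the few predictors that affect any of them. Penalized methods such as the group Lasso can find these predictors (Obozinski et al., 2011). A simpler alternative regresses each response on one predictor at a time (Fan and Lv, 2008; Genovese et al., 2012). The analyst must then decide how to combine the results across responses.

Consider the model

$$\mathbf y_t=\mathbf X\boldsymbol\beta_t+\boldsymbol\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$

with a fixed $n\times p$ design and independent $\boldsymbol\epsilon_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. The matrix $\boldsymbol\Sigma=\mathbf X'\mathbf X/n$ has unit diagonal. Let $\theta_j=\sqrt n\,\sigma^{-1}(\beta_{tj})_{t\le T}$, $S=\{j:\theta_j\ne0\}$ and $s=|S|\ge1$. The standardized marginal coefficients of variable $j$ are

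$$z_j=\Big(\frac{\mathbf X_j'\mathbf y_t}{\sigma\sqrt n}\Big)_{t\le T}\sim\mathcal N(m_j,\mathbf I_T),\qquad m_j=\sum_i\Sigma_{ji}\theta_i. \tag{2}$$

Theorem 3 of Kolar and Liu (2012) concerns ranking by $\|z_j\|$, for the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. It shows that the top $s$ variables form $S$ with high probability when $\min_{j\in S}\|m_j\|$ exceeds $\max_{j\notin S}\|m_j\|$ by an explicit margin. The design must therefore be *faithful* in a norm that the analyst knows. Even then, that norm need not be a good score.

The sharp results that we know of assume a known distribution for irrelevant variables. Kolar et al. (2011) compare norm-based rules in a normal means model. Chan and Walther (2015) attain the detection boundary for aligned sparse signals adaptively. Butucea et al. (2023) find minimax selectors for independent observations and apply them to group selection. In (2), by contrast, the irrelevant variables have unknown nonzero means and dependent noise.

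We treat this general case and compete with all symmetric scores at once. Our first procedure sorts each $z_j$ and ranks variables by their isolation under single linkage (Hartigan, 1981). Learning the null from the data is an idea of Efron (2004). The closest procedures are those for universal outlier testing (Li et al., 2014; Bu et al., 2019), which concern independent i.i.d. sequences over a finite alphabet. Our second procedure uses a known norm and follows the principle behind the universal test of Hoeffding (1965).

Both results rest on a covering lemma. For moderately bounded $m$, the sorted version of a $\mathcal N(m,\mathbf I_T)$ vector falls, with overwhelming probability, in one of $p^{o(1)}$ sets of diameter $o(\sqrt{\log p})$. This holds even when $T$ is a power of $p$. For related work, see Bobkov and Ledoux (2019) on sorted i.i.d. samples and Han and Niles-Weed (2024) on randomly permuted independent samples.

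Section 2 gives the recovery results and compares them with those for the three norms. Section 3 gives the lower bound. Proofs are in the Appendix.

## 2 Multitask Learning with an Unknown Score

Throughout, $L=\log p$, $p$ exceeds an absolute constant, $\xi\sim\mathcal N(0,\mathbf I_T)$, and $C,c$ denote positive absolute constants. *Symmetric* means invariant under permutations of the tasks. Let $x^\uparrow$ be the increasing rearrangement of $x$, and put

$$d(x,y)=\|x^\uparrow-y^\uparrow\|_2=\min_\pi\|x-\pi y\|_2 .$$

**The procedure.** Fix an integer $k$ with $s\le k<p$. For $r\ge0$, join $i$ and $j$ when $d(z_i,z_j)\le r$. Define the *linkage score*

$$\widehat\Phi_j=\min\{r:\text{ the connected component of }j\text{ has more than }k\text{ vertices}\}. \tag{3}$$

Let $\widehat S(\ell)$ consist of the $\min(\ell,p)$ variables with the largest scores. The ranking does not depend on $\sigma$. Given the $z_j$, a minimum spanning tree yields it in $O(p^2T)$ operations.

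**The condition.** Thresholding a symmetric score amounts to selecting the variables that fall in a symmetric Borel set $\mathcal A\subset\mathbb R^T$. For $h>0$ put

$$\rho=(1+h)^{-1/2},\qquad q(m)=\mathbb P[\rho m+\xi\in\mathcal A].$$

Thus $q(m_j)$ is the probability of selecting $j$ with the same $\boldsymbol\Sigma$ and sample size $n/(1+h)$. For $\alpha,\delta\in(0,1)$, call the problem *$(h,\alpha,\delta)$-separable* if some such $\mathcal A$ satisfies

$$\max_{j\notin S}q(m_j)\le\alpha,\qquad \sum_{j\notin S}q(m_j)\le1,\qquad \sum_{j\in S}\{1-q(m_j)\}\le\delta. \tag{4}$$

The set $\mathcal A$ may depend on the design and on the true coefficients. The conditions of Kolar and Liu give special cases with $\alpha=1/p$; see Section 2.1. Write

$$\gamma=\frac{h}{4+2h},\qquad r^2=\frac{h\gamma}{2}\log\frac1\alpha. \tag{5}$$

**The exceptional variables.** Choose any $R\ge0$ such that

$$\bar R:=R+\sqrt{\log(pT)}\le L/\log L. \tag{6}$$

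Let $S_0=\{j\notin S:\|m_j\|_\infty\le R\}$. Let $K\ge1$ be the least number of $d$-balls of radius $\sqrt L$, centered in $[-R,R]^T$, that cover $\{m_j:j\in S_0\}$. Put

$$\Gamma_0=L^{1/3}(\bar R\log L)^{2/3},\qquad H=\big(R+\sqrt{\log 2T}\big)\log^{3/2}(2T),\qquad \Gamma=\Gamma_0+\min(\log K,H).$$

The *profile* of variable $j$ is $\bar m_j=\mathbb E z_j^\uparrow$. Note that $\|\bar m_i-\bar m_j\|_2\le d(m_i,m_j)$. Call $j\in S_0$ *common* if more than $2k$ indices $i\in S_0$ have $\|\bar m_i-\bar m_j\|_2\le r/4$. Let $D$ be the set of all other irrelevant variables. The procedure does not use $h$, $\alpha$, $R$ or $D$.

**Theorem 1.** *Consider model (1) with any design. Suppose that the problem is $(h,\alpha,\delta)$-separable, that (6) holds, and that $r^2\ge C\Gamma$. With probability at least $1-2\delta-16\alpha^\gamma-e^{-\Gamma}$,*

$$S\subseteq\{j:\widehat\Phi_j>r\}\subseteq\widehat S(s+2|D|).$$

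*On this event $\widehat S(s)=S$ if $D$ is empty. Moreover, $|D\cap S_0|\le2k\,e^{C\Gamma}$.*

Take $\alpha=1/p$. We always have $\Gamma\le2L$, so an absolute constant $h$ suffices on every design. If $\Gamma=o(L)$, we may take $h=O(\sqrt{\Gamma/L})$, and not knowing the score costs only a factor $1+o(1)$ in sample size.

The latter case occurs when $\bar R=o(L/\log L)$ and either $K=p^{o(1)}$ or $H=o(L)$. The restriction on $\bar R$ allows any $T$ polynomial in $p$. It also allows irrelevant marginal effects far above the noise level $\sqrt{\log p}$.

When $s$ is unknown or $D$ is nonempty, a second sample can remove the surplus variables, as in the screen and clean method of Wasserman and Roeder (2009). Let $(\widetilde{\mathbf X},\widetilde{\mathbf y}_t)$ be an independent sample from (1). Fix $\ell\ge s+2|D|$ and put $u=\log(\ell/\delta)$. Fit all tasks by least squares on $\widehat S(\ell)$. Keep a variable if deleting it raises the total residual sum of squares by more than $\sigma^2(T+2\sqrt{Tu}+2u)$.

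**Corollary 1.** *Let $\lambda_j$ be the least distance from $\widetilde{\mathbf X}_j$ to the span of at most $\ell-1$ other columns. Assume the conditions of Theorem 1 and*

$$\min_{j\in S}\lambda_j^2\sum_t\beta_{tj}^2>\sigma^2\big(8\sqrt{Tu}+12u\big).$$

*Then the retained set equals $S$ with probability at least $1-3\delta-16\alpha^\gamma-e^{-\Gamma}$.*

Now suppose, as Kolar and Liu do, that $\sigma$ is known and a symmetric norm $\|\cdot\|$ is given. Then $K$ and $D$ can be eliminated. With $r$ from (5) at $\alpha=1/p$, score $x$ by the smallest norm of a mean that could plausibly have produced it:

$$\Phi^*(x)=\min\big\{\|m\|:\ \mathbb P[d(m+\xi,x)\le r]\ge17p^{-1-\gamma}\big\},\qquad\min\emptyset=\infty. \tag{7}$$

**Theorem 2.** *Consider model (1) with any design such that $R=\max_{j\notin S}\|m_j\|_\infty$ satisfies (6). Let $C\sqrt{\Gamma_0/L}\le h\le1$ and $\kappa=\max_{j\notin S}\|m_j\|$. Suppose that some symmetric $\mathcal A$ satisfies*

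$$\sup_{\|m\|\le\kappa}q(m)\le\frac1p,\qquad\sum_{j\in S}\{1-q(m_j)\}\le\delta. \tag{8}$$

*Then the $s$ variables with the largest $\Phi^*(z_j)$ form $S$ with probability at least $1-2\delta-18p^{-h/12}$.*

Condition (8) is what a union bound requires of a symmetric score when the irrelevant variables are known only to satisfy $\|m_j\|\le\kappa$. The single score $\Phi^*$ attains all such guarantees without knowing $\kappa$, $\mathcal A$ or the signals.

### 2.1 Comparing with the Three Norm Scores

Let $s\le p/2$, $u_0=\log\{2(p-s)/\delta\}$ and $u_1=\log(2s/\delta)$. With $\kappa$ computed in the respective norm, conditions (12)–(14) of Kolar and Liu read

$$\begin{aligned}
\min_{j\in S}\|m_j\|_2^2-\kappa^2&\ge2u_0+2\sqrt{(T+2\kappa^2)u_0}+2\max_{j\in S}\sqrt{(T+2\|m_j\|_2^2)u_1},\\
\min_{j\in S}\|m_j\|_1-\kappa&\ge\sum_{i=0,1}\big(T^2+2T\sqrt{Tu_i}+2Tu_i\big)^{1/2},\\
\min_{j\in S}\|m_j\|_\infty-\kappa&\ge\sum_{i=0,1}\sqrt{2(u_i+\log T)}.
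\end{aligned}\tag{9}$$

If any of these holds at sample size $n/(1+h)$, then (8) holds with $\delta/2$ in place of $\delta$. So does (4), with $\alpha=1/p$. When $\bar R=o(L/\log L)$, Theorem 2 therefore recovers all three parts of their theorem, with $(1+o(1))n$ samples and error probability $\delta+o(1)$.

Condition (8) can be much weaker than (9). The $\ell_1$ margin in (9) is at least $2T$. For $T\ge2L$, condition (8) already holds with $\delta=1/p$ when the margin is

$$CT\big/\sqrt{\log(T/L)}. \tag{10}$$

This saves a factor of order $\log(T/L)$ in sample size. The set $\mathcal A$ that shows it comes from estimation of the $\ell_1$ norm (Lepski et al., 1999; Cai and Low, 2011).

Theorem 1 also covers designs that are faithful in no norm. Let all off-diagonal entries of $\boldsymbol\Sigma$ equal $1/2$, and let $-\theta_1=\theta_2=\theta_3=\theta=\tau\mathbf 1/\sqrt T$ be the only nonzero rows. Every irrelevant mean equals $\theta/2$, while $m_1=0$. Suppose that $\tau^2/L$ is a constant above $8$ and that $T$ is at most polynomial in $p$. For small fixed $h$, the set

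$$\mathcal A=\big\{x:|\mathbf 1'x/\sqrt T-\rho\tau/2|>\sqrt{2L}\big\}$$

satisfies (4) with $\alpha=1/p$ and $\delta\to0$. With $k=3$ we have $K=1$ and $D=\emptyset$. The linkage score thus recovers $S$ with probability tending to one, including the variable with no marginal effect.

## 3 Universal Lower Bound for Model Size

Theorem 1 allows surplus variables. No procedure can avoid them under (4), even with access to all the data, because separability need not identify the support.

**Theorem 3.** *Let $T$ exceed an absolute constant, $n>T$, $p\ge T$, $\log p\le T^{1/5}$ and $1\le R\le T^{1/10}$. Put*

$$p_1=\min\big\{p,\ \lfloor\exp(cR\log^{3/2}T)\rfloor\big\}.$$

*There are a design and a family of coefficient matrices with $s=T$ such that: i) every member has $\max_j\|m_j\|_\infty\le R$ and is $(h,1/p,1/p)$-separable for all $h\le1$; ii) for any procedure that selects at most $p_1/2$ variables, some member has its support covered with probability at most $2^{-T}$.*

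Suppose that $\log^{10}p\le T=p^{o(1)}$ and $\sqrt{\log T}\le R\le\log p$, and fix $h\le1$. Consider the $(h,1/p,1/p)$-separable problems whose irrelevant means are bounded by $R$, with $s$ known. By Theorems 1 and 3, a model of size $s\,p^{o(1)}$ can cover $S$ with probability tending to one, uniformly over this class, **if and only if**

$$R\log^{3/2}T=o(\log p).$$

Whenever this is possible, the linkage score achieves it.

### 3.1 Comparing with a Single Task

For $T=1$, profiles are just the numbers $m_j$. Cutting $[-R,R]$ into intervals of length $r/4$ gives $|D\cap S_0|\le2k(1+8R/r)$. The price of an unknown score is then at most linear in $R$. With many tasks, Theorem 3 shows that it can be exponential in $R$.

## 4 Discussion

Marginal coefficients can reveal a relevant variable by being unusual, whether or not they are large. The linkage score uses this to replace faithfulness by separability.

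Several limitations remain. Theorem 2 does not supersede the result of Kolar and Liu when (6) fails, and we have no polynomial-time algorithm for (7). The linkage score takes time quadratic in $p$. The constants have not been optimized, and we report no simulations.

## References

L. Birgé. An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS, 2001.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261, 2019.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.

Y. Bu, S. Zou, and V. Veeravalli. Linear-complexity exponentially-consistent tests for universal outlying sequence detection. *IEEE Trans. Signal Process.*, 67, 2019.

C. Butucea, E. Mammen, M. Ndaoud, and A. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, 51, 2023.

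T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

H. P. Chan and G. Walther. Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.*, 43, 2015.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

B. Efron. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *JASA*, 99, 2004.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *JRSS B*, 70, 2008.

C. Genovese, J. Jin, L. Wasserman, and Z. Yao. A comparison of the lasso and marginal regression. *JMLR*, 13, 2012.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

J. Hartigan. Consistency of single linkage for high-density clusters. *JASA*, 76, 1981.

W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 36, 1965.

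M. Kolar, J. Lafferty, and L. Wasserman. Union support recovery in multi-task learning. *JMLR*, 12, 2011.

M. Kolar and H. Liu. Marginal regression for multitask learning. In *AISTATS*, 2012.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

Y. Li, S. Nitinawarat, and V. Veeravalli. Universal outlier hypothesis testing. *IEEE Trans. Inform. Theory*, 60, 2014.

P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 28, 2000.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

G. Obozinski, M. Wainwright, and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 39, 2011.

L. Wasserman and K. Roeder. High-dimensional variable selection. *Ann. Statist.*, 37, 2009.

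C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica*, 19, 2009.

## Appendix

### A.1 Standard tools

Let $\phi$ and $\bar F$ be the standard normal density and survival function. Besides the Bernstein and Chernoff bounds, we use the following facts.

**(T1) Change of mean.** By Cauchy–Schwarz, $\mathbb P[m+\xi\in E]^2\le e^{\|m-\tilde m\|_2^2}\,\mathbb P[\tilde m+\xi\in E]$.

**(T2) Isoperimetry** (Borell, 1975). If $E$ has standard Gaussian measure $\bar F(a)$, its $t$-neighborhood has measure at least $\bar F(a-t)$. Also, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(T3) Hypercontractivity** (Nelson, 1973). If $g(x)=\mathbb P[\rho x+\sqrt{1-\rho^2}\,\xi\in E]$, then $\mathbb Eg(\xi)^2\le\mathbb P[\xi\in E]^{2/(1+\rho^2)}$.

**(T4) Talagrand's inequality** (Massart, 2000). Let $x_1,\dots,x_T$ be independent. Let $Z=\sup_G|\sum_t\{G(x_t)-\mathbb EG(x_t)\}|$ over a separable class with $|G|\le b$ and $\sum_t\operatorname{Var}G(x_t)\le V$. Then $Z\le C(\mathbb EZ+\sqrt{Vu}+bu)$ with probability at least $1-e^{-u}$.

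**(T5) Chi-square tails** (Birgé, 2001). A $\chi^2_T(\nu)$ variable exceeds $T+\nu+2\sqrt{(T+2\nu)u}+2u$ with probability at most $e^{-u}$. It falls below $T+\nu-2\sqrt{(T+2\nu)u}$ with probability at most $e^{-u}$.

### A.2 Covering sorted Gaussian vectors

Write $f_m(a)=\sum_t\phi(a-m_t)$. A *cell* is a symmetric Borel subset of $\mathbb R^T$, and diameters refer to $d$.

**Lemma 1.** *Assume (6) and let $m\in[-R,R]^T$. There are at most $e^{C\Gamma_0}$ cells of diameter at most $C\sqrt{\Gamma_0}$ whose union $U$ satisfies $\mathbb P[\tilde m+\xi\notin U]\le p^{-5}$ for every $\tilde m\in[-R,R]^T$ with $\|f_{\tilde m}-f_m\|_\infty\le1$.*

*Proof.* **Step 1: bins and anchors.** Put $\eta=(\bar R\log L/L)^{1/3}\in[1/L,1]$. Then

$$\eta^2L=\bar R\log L/\eta=\Gamma_0,\qquad \bar R\le\Gamma_0\le L.$$

Let $b=R+4\sqrt{\log(pT)}$. Take an interval $\mathcal J$ with $(-b-3,b+3]\subseteq\mathcal J\subseteq[-b-4,b+4]$ that is a union of left-open bins of length $\eta$. Its length is at most $C\bar R$.

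Put $w=f_m+1$, so that $w-2\le f_{\tilde m}\le w$. In the closure of each bin $I$ choose a minimizer $a_I$ of $w$, called its *anchor*. If $a_0$ is the midpoint of $I$, then $f_m(a)e^{(a-a_0)^2/2}$ is convex, and the second factor lies in $[1,2]$ on $I$. Hence

$$w(y)\le2w(a)\quad\text{whenever }a\in I\text{ and }y\text{ lies between }a_I\text{ and }a. \tag{11}$$

Also $|(\log w)'(a)|\le|a|+R\le CL$ for $|a|\le b+5$.

Define $N_x(a)=\#\{t:x_t\le a\}$, $\Lambda(a)=\int_{-\infty}^af_m$, and

$$e_x(a)=(N_x-\Lambda)(a)-(N_x-\Lambda)(a_I),\qquad a\in I.$$

Let $r_0^2=C_0\Gamma_0$ for a large constant $C_0$. Let $\mathcal V$ be the class of 2-Lipschitz functions $v$ that vanish outside $\mathcal J$ and satisfy $|v|\le3\eta$ and $\int v^2w\le r_0^2$. Call an anchor $a$ *heavy* if $w(a)>L^4$.

**Step 2: the set $U$.** Let $U$ consist of those $x$ for which:

- (a) $\|x\|_\infty\le b$;
- (b) $|N_x(a)-\Lambda(a)|\le L^2\sqrt{w(a)}$ at every anchor $a$;
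- (c) $N_x(a+\eta)-N_x(a)\ge\sqrt{w(a)}$ at every heavy anchor $a$;
- (d) $|\sum_tv(x_t)^2-\int v^2w|\le r_0^2/2$ and $|\int_{\mathcal J}ve_x|\le r_0^2$ for all $v\in\mathcal V$.

Let $x=\tilde m+\xi$. Condition (a) fails with probability at most $p^{-8}$.

For (b), note that

$$\operatorname{Var}N_x(a)\le\sum_t\bar F(|a-\tilde m_t|)\le2f_{\tilde m}(a)\le2w(a). \tag{12}$$

Both $f_m$ and $f_{\tilde m}$ have mass at most one to the left of $\mathcal J$, so $|\mathbb EN_x(a)-\Lambda(a)|\le C\bar R$. Bernstein's inequality shows that (b) fails at a given anchor with probability at most $p^{-6}$.

The count in (c) has mean at least $\int_a^{a+1/L}(w-2)\ge cw(a)/L\ge cL\sqrt{w(a)}$. By the Chernoff bound, (c) also fails at a given anchor with probability at most $p^{-6}$.

For the first part of (d), apply (T4) to $G=v^2$. Here $|G|\le9\eta^2$, and the sum of variances is at most $9\eta^2r_0^2$. The centered sum equals $-\int2vv'(N_x-\mathbb EN_x)$. By Cauchy–Schwarz and (12), its supremum has mean at most $Cr_0\sqrt{\bar R}$. The bias $|\int v^2(f_{\tilde m}-w)|$ is at most $C\bar R$.

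For the second part, write $\int_{\mathcal J}ve_x=\sum_tG(x_t)-\int Gf_m$. Here $G$ vanishes off $\mathcal J$, and on a bin $I=(a_-,a_+]$,

$$G(y)=\int_y^{a_+}v\quad(y>a_I),\qquad G(y)=-\int_{a_-}^yv\quad(y\le a_I).$$

Then $|G|\le3\eta^2$. By (11) and Cauchy–Schwarz, $G(y)^2w(y)\le2\eta\int_Iv^2w$, so the sum of variances is at most $2\eta^2r_0^2$. Inequality (11) also gives $\operatorname{Var}e_x(a)\le2\eta w(a)$. Hence the centered supremum has mean at most $Cr_0\sqrt{\bar R}$. The bias is again at most $C\bar R$.

By (T4) with $u=6L$, each supremum in (d) is at most

$$C\big(r_0\sqrt{\bar R}+\eta r_0\sqrt L+\eta^2L+\bar R\big)\le C\big(r_0\sqrt{\Gamma_0}+\Gamma_0\big),$$

except with probability $p^{-6}$. This is at most $r_0^2/2$ when $C_0$ is large. There are at most $CL$ anchors, so $\mathbb P[x\notin U]\le p^{-5}$.

**Step 3: the cells.** Label $x\in U$ by recording $\lfloor(N_x(a)-\Lambda(a))/\sqrt{w(a)}\rfloor$ at each heavy anchor and $N_x(a)$ at every other anchor. By (b), each entry takes at most $3L^4$ values. The number of labels is therefore at most $\exp(C\bar R\log L/\eta)=e^{C\Gamma_0}$. The cells are the sets with a given label.

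**Step 4: diameters.** Let $x,y$ be sorted vectors in one cell. Put $\Delta_i=x_i-y_i$ and $W^2=\sum_i\Delta_i^2$. At a heavy anchor $|N_x-N_y|\le\sqrt w$, and at any other anchor $N_x=N_y$.

We first show that $|\Delta_i|\le3\eta$. Suppose that $y_i>x_i+3\eta$, and pick an anchor $a\in[x_i,x_i+2\eta]$. Then $N_x(a)\ge i>N_y(a+\eta)$, so

$$N_x(a)-N_y(a)>N_y(a+\eta)-N_y(a).$$

This contradicts (c) if $a$ is heavy, and contradicts $N_x(a)=N_y(a)$ otherwise. The case $x_i>y_i+3\eta$ is symmetric.

Next we use the midpoint parametrization of a monotone relation (Minty, 1962). Put $c_i=(x_i+y_i)/2$. Since both vectors are sorted, $|\Delta_i-\Delta_j|\le2|c_i-c_j|$. So there is a 2-Lipschitz $v$, vanishing off $\mathcal J$, with $v(c_i)=\Delta_i$ and $|v|\le3\eta$. The Lipschitz property gives $|v(x_i)|\le2|\Delta_i|$ and $\int_{y_i}^{x_i}v\ge\Delta_i^2/2$. Summing over $i$,

$$\sum_iv(x_i)^2\le4W^2,\qquad W^2/2\le\int v\,(N_y-N_x). \tag{13}$$

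Let $\nu=\max\{1,(\int v^2w)^{1/2}/r_0\}$, so that $v/\nu\in\mathcal V$. For $a\in I$,

$$(N_y-N_x)(a)=e_y(a)-e_x(a)+(N_y-N_x)(a_I),$$

and the last term is at most $\sqrt{w(a)}$ in absolute value. Thus (d) and (13) give

$$W^2/2\le\nu\big(2r_0^2+r_0\sqrt{|\mathcal J|}\big)\le3\nu r_0^2.$$

If $\nu=1$, then $W\le\sqrt6\,r_0$. If $\nu>1$, the first part of (d) gives $\nu^2r_0^2/2\le\sum_iv(x_i)^2\le4W^2$, and hence $W\le17r_0$. ∎

**Lemma 2.** *Assume (6). There are $M\le e^{C\Gamma}$ cells of diameter at most $C\sqrt\Gamma$ whose union contains each $z_j$, $j\in S_0$, with probability at least $1-p^{-2}$.*

*Proof.* Apply Lemma 1 to each of the $K$ centers. By symmetry and (T1), $z_j$ misses the resulting union with probability at most $(e^Lp^{-5})^{1/2}=p^{-2}$. This uses $Ke^{C\Gamma_0}$ cells.

Alternatively, apply Lemma 1 to each element of a sup-norm 1-net of $\{f_m:m\in[-R,R]^T\}$. A net of size $e^{CH}$ exists. This entropy bound is known (Zhang, 2009), and we include a proof.

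Let $j_0=\lceil\log_2(8T)\rceil$. Fourier inversion gives $\|f_m^{(j_0)}\|_\infty\le Tj_0^{j_0/2}$. On intervals of length $\sqrt{j_0}/(2e)$, Taylor polynomials of degree $j_0-1$ therefore have error at most $T2^{-j_0}\le1/8$. Also $f_m(a)\le1/8$ for $|a|\ge R+\sqrt{2\log 8T}$.

So every $f_m$ is within $1/8$ of a ball of radius $T+1$ in a fixed space of dimension at most $C(R\sqrt{j_0}+j_0)$. A volumetric cover of that ball at radius $1/4$ splits the $f_m$ into $e^{CH}$ classes of diameter at most one. Take one element from each class. ∎

### A.3 From a separating set to a gap

The next lemma combines hypercontractivity with the stability of Gaussian-smoothed classifiers, an idea familiar from randomized smoothing (Cohen et al., 2019).

**Lemma 3.** *For every symmetric Borel $\mathcal A$ there are Borel sets $\mathcal A^*,\mathcal B$ such that $\mathcal B$ contains every closed $d$-ball of radius $r$ centered in $\mathcal A^*$, and*

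$$\mathbb P[m+\xi\notin\mathcal A^*]\le2\{1-q(m)\}\ \text{ for all }m,\qquad \mathbb P[m+\xi\in\mathcal B]\le16\alpha^\gamma q(m)\ \text{ if }q(m)\le\alpha.$$

*Proof.* Let $g(x)=\mathbb P[\rho x+\sqrt{1-\rho^2}\,\xi\in\mathcal A]$. This function is symmetric, and $\mathbb Eg(m+\xi)=q(m)$. Put $\mathcal A^*=\{g\ge1/2\}$ and $\mathcal B=\{g\ge e^{-r^2/h}/4\}$. The first bound is Markov's inequality for $1-g$.

Since $\rho^2/(1-\rho^2)=1/h$, symmetry and (T1) give $g(x)^2\le e^{d(x,y)^2/h}g(y)$. This proves the inclusion.

Finally, $2/(1+\rho^2)=1+2\gamma$ and $e^{2r^2/h}=\alpha^{-\gamma}$. Applying (T3) to $\mathcal A-\rho m$ gives

$$\mathbb P[m+\xi\in\mathcal B]\le16\alpha^{-\gamma}\,\mathbb Eg(m+\xi)^2\le16\alpha^{-\gamma}q(m)^{1+2\gamma}\le16\alpha^\gamma q(m).\qquad∎$$

### A.4 Proof of Theorem 1

**Relevant variables.** By Lemma 3 and (4), except with probability $2\delta+16\alpha^\gamma$, all relevant $z_j$ lie in $\mathcal A^*$ and no irrelevant $z_j$ lies in $\mathcal B$. Then no edge at level $r$ joins $S$ to $S^c$. Since $s\le k$, every $j\in S$ has $\widehat\Phi_j>r$.

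It remains to show that, with probability at least $1-e^{-\Gamma}$, at most $2|D|$ irrelevant variables have $\widehat\Phi_j>r$. Take the $M$ cells of Lemma 2. For $j\in S_0$, let $\mathcal C_j(a)$ be the component of $j$ at level $a$ in the graph restricted to $S_0$.

**Profiles.** Assign to each $j\in S_0$ a cell that contains $z_j$ with probability at least $1/(2M)$. The distance from $z_j$ to this cell is 1-Lipschitz, so by (T2) its mean is at most $\sqrt{2\log 2M}$. For any sorted point $x$ of the cell, it follows that $\mathbb E\|z_j^\uparrow-x\|_2\le C\sqrt\Gamma$. Hence

$$\|\bar m_j-x\|_2\le C\sqrt\Gamma,\qquad\mathbb E\|z_j^\uparrow-\bar m_j\|_2\le C\sqrt\Gamma. \tag{14}$$

As $r^2/\Gamma$ is large, variables assigned to the same cell have profiles within $r/4$ of each other. So at most $2k$ members of $D\cap S_0$ are assigned to each cell. This proves the last claim of the theorem.

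Now let $j$ be common. If the profile of $i\in S_0$ is within $r/4$ of $\bar m_j$, then (14) and Markov's inequality give $\mathbb P[d(z_i,z_j)>r/2]\le1/4$. There are more than $2k$ such $i$. By Markov's inequality again, with probability at least $1/2$, at least half of them are within $r/2$ of $z_j$. Thus

$$\mathbb P[|\mathcal C_j(r/2)|\le k]\le1/2. \tag{15}$$

**Small components.** Fix an integer $1\le\ell\le k$. Variables that fall in one cell are connected at level $r/2$. Each cell therefore contains at most $\ell$ variables with $|\mathcal C_j(r/2)|\le\ell$, and

$$\sum_{j\in S_0}\mathbb P[|\mathcal C_j(r/2)|\le\ell]\le\ell M+1/p\le2\ell M. \tag{16}$$

Changing the standard Gaussian matrix $(\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_T)/\sigma$ by at most $r/4$ in Frobenius norm moves every $z_i$ by at most $r/4$. So the $r/4$-neighborhood of the event $\{|\mathcal C_j(r)|\le\ell\}$ lies in $\{|\mathcal C_j(r/2)|\le\ell\}$. For common $j$, (15) shows that the latter event has probability $\bar F(a)$ with $a\ge0$. By (T2),

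$$\mathbb P[|\mathcal C_j(r)|\le\ell]\le\bar F(a+r/4)\le e^{-r^2/32}\,\mathbb P[|\mathcal C_j(r/2)|\le\ell].$$

Let $Y_\ell$ count the common $j$ with $|\mathcal C_j(r)|\le\ell$. By (16), $\mathbb P[Y_\ell\ge\ell/4]\le8Me^{-r^2/32}$. Take a union bound over the values $\ell=\min(2^i,k)$. Since $r^2\ge C\Gamma$ and $\Gamma\ge L^{2/3}$, all these $Y_\ell$ are below $\ell/4$ with probability at least $1-e^{-\Gamma}$.

On this event, consider a component at level $r$ of size $a\le k$. Choose one of these values $\ell$ in $[a,2a)$. The component has fewer than $\ell/4<a/2$ common members, so at least half of it lies in $D$. Such components thus contain at most $2|D\cap S_0|$ variables in total.

An irrelevant variable with $\widehat\Phi_j>r$ lies either in one of these components or in $D\setminus S_0$. There are at most $2|D|$ of them. ∎

### A.5 Proof of Corollary 1

Condition on the first sample, and suppose that $S\subseteq\widehat S(\ell)$. Divide each increase in the residual sum of squares by $\sigma^2$. For an irrelevant variable the result is zero or a central $\chi^2_T$. For a relevant variable it is $\chi^2_T(\nu)$ with $\nu>8\sqrt{Tu}+12u$. Since $2\sqrt{(T+2\nu)u}\le2\sqrt{Tu}+\nu/2+4u$, (T5) bounds each of the at most $\ell$ error probabilities by $e^{-u}=\delta/\ell$. ∎

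### A.6 Proof of Theorem 2

The feasible set in (7) is closed and bounded, so the minimum is attained if the set is nonempty. Apply Lemma 3 with $\alpha=1/p$. If $x\in\mathcal A^*$ and $\|m\|\le\kappa$, then

$$\mathbb P[d(m+\xi,x)\le r]\le\mathbb P[m+\xi\in\mathcal B]\le16p^{-1-\gamma}.$$

So $m$ is infeasible, and $\Phi^*(x)>\kappa$. All relevant variables therefore score above $\kappa$, except with probability $2\delta$.

For $j\notin S$, apply Lemma 1 to $m_j$. Its cells have diameter at most $r$, because $r^2\ge h^2L/12$. If $z_j$ falls in a cell of probability at least $17p^{-1-\gamma}$, then $m_j$ is feasible and $\Phi^*(z_j)\le\kappa$. Hence

$$\sum_{j\notin S}\mathbb P[\Phi^*(z_j)>\kappa]\le17p^{-\gamma}e^{C\Gamma_0}+p^{-4}\le18p^{-h/12}.$$

The last step uses $\gamma\ge h/6$ and $hL\ge h^2L\ge C\Gamma_0$. ∎

### A.7 The comparisons in Section 2.1

Suppose that a line of (9) holds for the means $\rho m_j$. We claim that some threshold $\lambda$ satisfies

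$$\sup_{\|m\|\le\kappa}\mathbb P[\|\rho m+\xi\|>\lambda]\le e^{-u_0},\qquad\max_{j\in S}\mathbb P[\|\rho m_j+\xi\|\le\lambda]\le e^{-u_1}.$$

For $\ell_2$ this is (T5). For $\ell_1$, use the triangle inequality, $\|\xi\|_1^2\le T\|\xi\|_2^2$ and (T5). For $\ell_\infty$, use the triangle inequality and $\mathbb P[\|\xi\|_\infty>a]\le Te^{-a^2/2}$. Since $e^{-u_0}\le1/p$ and $se^{-u_1}=\delta/2$, the set $\mathcal A=\{x:\|x\|>\lambda\}$ gives (8).

For (10), let $\omega^2=\frac12\log(T/L)$ and

$$Q(x)=\frac2\pi\int_0^\omega\frac{1-e^{y^2/2}\cos(xy)}{y^2}\,dy.$$

Then

$$\mathbb EQ(\mu+\xi_1)=\frac2\pi\int_0^\omega\frac{1-\cos(\mu y)}{y^2}\,dy\in\Big[|\mu|-\frac4{\pi\omega},\ |\mu|\Big].$$

The sine integral is bounded by $2$, and $(e^{y^2/2}-1)/y\le ye^{y^2/2}/2$. Hence $|Q'|\le2e^{\omega^2/2}$. By (T2), the statistic $\sum_tQ(x_t)$ deviates from its mean in a given direction by more than $4e^{\omega^2/2}\sqrt{TL}$ with probability at most $p^{-2}$. Thresholding it gives (8) once $\rho$ times the margin exceeds $4T/(\pi\omega)+8T(L/T)^{1/4}$. A margin of the size (10) suffices. ∎

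### A.8 Proof of Theorem 3

**Many distinguishable means.** Put $\Delta=4\pi/\sqrt{\log T}\le1$ and $J=\lfloor R/(2\Delta)\rfloor\ge cR\sqrt{\log T}$. For each $a\in\{1,\dots,\lfloor T^{1/8}\rfloor\}^J$, form a vector with $a_i\lceil T^{3/4}\rceil$ entries equal to $i\Delta$ for $i\le J$, and all other entries zero. For large $T$ this uses at most $T$ entries.

Let $\rho^2\in[1/2,1]$ and $F_m=\mathbb Ef_{\rho m+\xi}\in L^2(\mathbb R)$. Take two distinct vectors $m,\tilde m$ from this family together with $0$. The Fourier transform of $F_m-F_{\tilde m}$ is $e^{-\omega^2}P(\omega)$. Here $P$ is a trigonometric polynomial of period $2\pi/(\rho\Delta)$, with a coefficient of modulus at least $T^{3/4}$. Plancherel's identity, with the integral restricted to the central period, gives

$$\|F_m-F_{\tilde m}\|_{L^2}^2\ge e^{-2\pi^2/(\rho\Delta)^2}\,T^{3/2}\ge T^{5/4}.$$

The Euclidean norms of the family lie in $[1,R\sqrt T]$. So at least $\lfloor T^{1/8}\rfloor^J/(R\sqrt T)\ge p_1$ members have norms in one interval $[\nu,\nu+1]$ with $\nu\ge1$. Shrink $p_1$ of them to norm $\nu$. Perturb them slightly on the sphere so that any $T$ are linearly independent. The resulting vectors $m_1,\dots,m_{p_1}$ lie in $[-R,R]^T$, and each has moved by at most $2$. Put $m_0=0$.

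The map $x\mapsto f_x$ is $\sqrt T$-Lipschitz into $L^2(\mathbb R)$. For large $T$, the symmetric sets

$$\mathcal A_j=\{x:\|f_x-F_{m_j}\|_{L^2}\le T^{5/8}/4\},\qquad0\le j\le p_1,$$

are therefore disjoint. Also $\mathbb E\|f_{\rho m+\xi}-F_m\|_{L^2}^2\le T$, and $\sqrt T(1+2\sqrt L)\le T^{5/8}/4$. So (T2) gives $\mathbb P[\rho m_j+\xi\in\mathcal A_j]\ge1-p^{-2}$.

**The design.** Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{T+1}$ in $\mathbb R^n$. Set

$$\mathbf X_j=\frac{\sqrt n}{\nu}\sum_{t\le T}m_{jt}\mathbf e_t\quad(j\le p_1),\qquad\mathbf X_j=\sqrt n\,\mathbf e_{T+1}\quad(j>p_1),\qquad\mathbb E\mathbf y_t=\sigma\nu\,\mathbf e_t.$$

The marginal means are $m_j$ for $j\le p_1$ and zero otherwise.

For each $S\subseteq\{1,\dots,p_1\}$ of size $T$, the columns $\mathbf X_S$ form a basis of the span of $\mathbf e_1,\dots,\mathbf e_T$. The mean responses therefore have a representation on $S$. Its coefficient block is invertible, so its support is exactly $S$. The set $\mathcal A=\bigcup_{j\in S}\mathcal A_j$ satisfies (4) with $\alpha=\delta=1/p$, which proves i).

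All these coefficient matrices give the same law of the data. If $S$ is uniformly random, it is thus independent of the selected set. A set of at most $p_1/2$ variables contains it with probability at most $\binom{\lfloor p_1/2\rfloor}{T}/\binom{p_1}{T}\le2^{-T}$. This proves ii). ∎
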